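# The Ockham factor of the predictive recursion marginal likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive recursion marginal likelihood is a fast substitute for the marginal likelihood of a Dirichlet process mixture, and it is thought to share the Bayesian preference for simple models. We find its complexity penalty for smooth kernels on a compact $d$-dimensional box, under moment conditions. For nonincreasing weights $w_i$ of order $i^{-\gamma}$, $1/2<\gamma\le1$, its logarithm falls short of the log likelihood of the best mixture by $\{\lambda+o(1)\}\sum_{i\le n}(w_1+\cdots+w_i)^{-1}$ almost surely. The constant $\lambda$ is $d/8$ at a true finite mixture with interior atoms, provided polynomials in the latent variable have unbiased estimators. It is $d/2$ in a mis-specified model whose best mixing distribution is finite, interior and nondegenerate, and zero when the best mixing distribution has a density of finite entropy. In the first two cases the formula is a lower bound for all deterministic weights that are square summable but not summable, and no such weights approximate the Dirichlet process log marginal likelihood to within $O(n^{1/2})$. The razor can also be reversed. We give two nested, correct models for which the Dirichlet process selects the smaller and predictive recursion selects the larger.

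*Keywords and phrases.* Dirichlet process mixture; Kullback–Leibler divergence; lower bound; marginal likelihood; mis-specification; model selection; Ockham's razor.

## 1 Introduction

Let $Y_1,\ldots,Y_n$ be independent observations with density $m$, modeled by the semiparametric mixture
$$m_{F,\theta}(y)=\int_{\mathscr U}p(y\mid\theta,u)\,dF(u),$$
with unknown mixing distribution $F$ and structural parameter $\theta\in\Theta$. For fixed $\theta$, the predictive recursion of Newton et al. (1998) fits this model in one pass.

**PR Algorithm.** Given a density $f_{0,\theta}$ and weights $w_i\in(0,1)$, let $m_{i,\theta}$ be the mixture with mixing density $f_{i,\theta}$, where
$$f_{i,\theta}(u)=f_{i-1,\theta}(u)\Bigl\{1-w_i+w_i\frac{p(Y_i\mid\theta,u)}{m_{i-1,\theta}(Y_i)}\Bigr\},\qquad i\ge1.$$

Martin and Tokdar (2011) proposed to estimate $\theta$ by a maximizer $\hat\theta_n$ of
$$L_n^{\rm M}(\theta)=\prod_{i=1}^n m_{i-1,\theta}(Y_i).$$
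They derived $L_n^{\rm M}$ as a filter approximation to the marginal likelihood $L_n^{\rm B}$ of a Dirichlet process mixture. They also suggested that it inherits Ockham's razor (Jefferys and Berger 1992), by penalizing those $\theta$ under which the prior on $F$ is more diffuse.

Their theory identifies the term of order $n$ in $\log L_n^{\rm M}$. For finite $\Theta$, it shows that $\hat\theta_n$ eventually lies in the set $\Theta^\star$ of Kullback–Leibler minimizers. With $a_n=w_1+\cdots+w_n$, it also bounds the normalized remainder by $O(a_n^{-1})$, provided the best mixing distribution is an interior point of the set of densities and $\sum a_nw_n^2<\infty$. The razor acts through this remainder, whose size and effect within $\Theta^\star$ were left undetermined.

The closest earlier work is Martin and Tokdar (2009). They proved a Kullback–Leibler rate $o(a_n^{-1})$ under the same restrictions, and singled out a point mass as the least favorable mixing distribution; see Martin (2018, Section 3.3). Martin (2012) obtained faster rates on a known finite support. Dixit and Martin (2023) used the first-order behavior of $L_n^{\rm M}$ for sequential testing, and Lin and Tokdar (2026) proved consistency of a localized version over a compact parameter set.

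Predictive recursion is also a stochastic form of the Fisher–Rao gradient flow (Flores 2026). For deterministic multiplicative updates over measures, Chizat (2022) gave an $O(t^{-1}\log t)$ bound at time $t$, with lower bounds for particular objectives. Gupta and Mukherjee (2026) proved an upper bound of that order for the Gaussian mixture likelihood. These results do not give a second-order term for $\log L_n^{\rm M}$.

In this paper we find that term, for smooth kernels on a compact box, in the three cases of Section 3.1. For power weights it is $-\lambda B_n$, where
$$B_n=\sum_{i=1}^n a_i^{-1}.$$
The constant $\lambda$ depends only on the case, the dimension of $\mathscr U$, and the masses of the atoms on its faces. The kernel, the initial guess and the number of atoms play no further part.

The expansion sets three limits on the theory of Martin and Tokdar (2011). In the two cases with a finite best mixture, the order $a_n^{-1}$ is attained, so the rate $o(a_n^{-1})$ does not extend to them. In the same cases, the error in approximating $\log L_n^{\rm B}$ exceeds every multiple of $n^{1/2}$, for all weights that their theory allows. Finally, ties in $\Theta^\star$ are broken by $\lambda$, and this can be the opposite of the Bayesian choice.

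Section 2 defines the penalties to be compared, Section 3 gives the theorems, and Section 4 applies them to Gaussian examples. The longer proofs are in the appendices.

## 2 Ockham factors and the Dirichlet process mixture marginal likelihood

We suppress $\theta$ until it is needed. The box $\mathscr U$ and the initial guess $f_0$ may both depend on it. Let $\Pi$ be the Dirichlet process with precision $\alpha>0$ and base density $f_0$, and set
$$L_n^{\rm B}=\int\prod_{i=1}^n m_F(Y_i)\,d\Pi(F).$$
The filter approximation replaces each successive posterior by a Dirichlet process with the same mean. It yields $L_n^{\rm M}$, with weights determined by the precisions used along the way. Raising the precision by one per observation gives $w_i=(\alpha+i)^{-1}$, while Martin and Tokdar (2011) use $w_i=(i+1)^{-2/3}$.

Let $F^\star$ minimize the Kullback–Leibler divergence $K(m,m_F)$, and write
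$$m^\star=m_{F^\star},\qquad K^\star=K(m,m^\star),\qquad \ell_n^\star=\sum_{i=1}^n\log m^\star(Y_i),\qquad \ell_n=\log L_n^{\rm M}.$$
By the *Ockham factor* of a marginal likelihood we mean its ratio to $\exp(\ell_n^\star)$. Between two correct models, the one with the larger factor is selected. In a regular $d$-parameter model the logarithm of the Bayesian factor is $-(d/2)\log n+O_P(1)$ (Schwarz 1978). We seek the corresponding formula for $\ell_n-\ell_n^\star$.

## 3 Asymptotic theory

### 3.1 Notation and preliminaries

Write $\mathsf E_m\varphi=\int\varphi(y)m(y)\,dy$, with past observations held fixed. Here $dy$ may be any $\sigma$-finite measure.

**Assumption 1.** The weights are deterministic, with $\sum w_n=\infty$ and $\sum w_n^2<\infty$.

**Assumption 2.** The set $\mathscr U\subset\mathbb R^d$ is a product of compact intervals, and $f_0$ is a positive $C^3$ Lebesgue density on it. Also $\mathsf E_m\{\log(m/m_0)\}^2<\infty$, where $m_0$ is the initial mixture.

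**Assumption 3.** For an integer $s>3+d/2$, the map $u\mapsto p(y\mid u)$ is positive and $C^s$, and
$$R(y)=\max_{|\iota|\le s}\ \sup_{u,u'\in\mathscr U}\frac{|\partial_u^\iota p(y\mid u)|}{p(y\mid u')}$$
has moments of all orders under $m$.

We speak of *power weights* if $w_n$ is nonincreasing and $n^\gamma w_n$ is bounded away from zero and infinity, for some $\gamma\in(1/2,1]$.

Under Assumptions 2 and 3, $F^\star$ exists by compactness, and $m^\star$ is unique $m$-almost everywhere by strict concavity of the logarithm. Define
$$G(u)=1-\mathsf E_m\{p(\cdot\mid u)/m^\star\}.$$
Differentiating the divergence in the direction of a point mass gives $G\ge0$, and $\int G\,dF^\star=0$; compare Lindsay (1983). If the model is correct, then $G\equiv0$.

Say that *polynomials are estimable* if, for every polynomial $q$, some $\eta_q$ with moments of all orders under $m$ satisfies $\int\eta_q(y)p(y\mid u)\,dy=q(u)$ on $\mathscr U$. This holds in a correct location model whose errors have all moments, with $\eta_q$ a polynomial.

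**Assumption 4.** One of the following holds.

- **(D)** Some minimizer $F^\star$ has a density $f^\star$ with $\int f^\star\log f^\star<\infty$.
- **(W)** The model is correct, $F^\star=\sum_{j=1}^k\pi_j\delta_{u_j}$, and polynomials are estimable.
- **(M)** The minimizer is $F^\star=\sum_{j=1}^k\pi_j\delta_{u_j}$, the function $G$ vanishes only at the $u_j$, and the functions $p(\cdot\mid u_j)/m^\star$ are linearly independent in $L^1(m)$. At each $u_j$, the inward derivative of $G$ is positive in every coordinate that lies at an endpoint, and the Hessian of $G$ in the other coordinates is positive definite.

The atoms are distinct and the $\pi_j$ are positive. Case (D) corresponds to the interior case of Martin and Tokdar (2009), and (M) is the nondegenerate mis-specified case.

Let $b(u)$ count the coordinates of $u$ that lie at an endpoint, and put
$$\nu(u)=\frac{d+b(u)}2,\qquad \Lambda=\int\nu\,dF^\star,\qquad
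\lambda=\begin{cases}0&\text{under (D)},\\ \Lambda/4&\text{under (W)},\\ \Lambda&\text{under (M)}.\end{cases}$$
With interior atoms, $\lambda=d/8$ under (W) and $\lambda=d/2$ under (M).

### 3.2 Main results

The first result concerns the excess divergence $\kappa_n=K(m,m_n)-K^\star$.

**Theorem 1.** *Under Assumptions 1–4, almost surely,*
$$\liminf_{n\to\infty}a_n\kappa_n=\lambda,\qquad \sum_{n\ge1}w_{n+1}\Bigl|\kappa_n-\frac{\lambda}{a_n}\Bigr|<\infty .\tag{1}$$
*For power weights with $\gamma\ge2/3$, moreover, $a_n\kappa_n\to\lambda$ almost surely.*

*Proof.* See Appendix 1. ∎

Informally, under (M) the density $f_n$ resembles $\exp(-a_nG)$ near each atom. Each interior coordinate then costs $1/(2a_n)$ and each boundary coordinate $1/a_n$. Under (W) there is no $G$, and $f_n$ is driven only by its own current error. The proof finds the constant in that case by tracking the norm of the accumulated error.

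Recall the normalized criterion of Martin and Tokdar (2011),
$$K_n=n^{-1}\sum_{i\le n}\log\{m(Y_i)/m_{i-1}(Y_i)\}.$$

**Theorem 2.** *Under Assumptions 1–4, $B_n/n^{1/2}\to\infty$ and, almost surely,*
$$\liminf_{n\to\infty}(\ell_n^\star-\ell_n)/B_n\ge\lambda .$$
*For power weights, almost surely,*
$$\ell_n=\ell_n^\star-\lambda B_n+o(B_n),\qquad K_n-K^\star=\{\lambda+o(1)\}B_n/n.\tag{2}$$

*Proof.* Square summability gives $a_n=o(n^{1/2})$, and $B_n\ge n/a_n$. By Hardy's inequality,
$$\sum_n B_n^{-2}\le\sum_n(a_n/n)^2\le4\sum_n w_n^2<\infty.$$
Kronecker's lemma therefore shows that a martingale whose increments have bounded variances is $o(B_n)$ almost surely. Since $|\log(m^\star/m_{i-1})|\le\log R$, we obtain
$$\ell_n^\star-\ell_n=\sum_{i=1}^n\kappa_{i-1}+o(B_n),\qquad n(K_n-K^\star)=\ell_n^\star-\ell_n+o(B_n).\tag{3}$$
The lower bound now follows from (1).

For power weights with $\gamma<1$, the series in (1) and Kronecker's lemma give
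$$\sum_{i\le n}|\kappa_i-\lambda/a_i|=o(1/w_{n+1})=o(B_n).$$
For $\gamma=1$ the sum is $o(B_n)$ because $a_n\kappa_n\to\lambda$. This proves (2). ∎

If $w_n\sim cn^{-\gamma}$ is nonincreasing, then (2) says that $a_n(K_n-K^\star)\to\lambda/\gamma$. The formula also has a familiar limiting form. With $w_i\equiv1$, which our assumptions exclude, the recursion is Bayes's rule for the parametric family $p(\cdot\mid u)$ and $B_n\sim\log n$. The constant $d/2$ then gives Schwarz's penalty.

The Dirichlet process behaves differently.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and fix $\alpha>0$.*

*(a) If $F^\star$ has finite support, then $\log L_n^{\rm B}=\ell_n^\star+O(\log n)$ almost surely.*

*(b) If $m=m_{F^\star}$, $F^\star$ has a density, and polynomials are estimable, then $(\log L_n^{\rm B}-\ell_n^\star)/\log n\to-\infty$ almost surely.*

*Proof.* See Appendix 2. ∎

Under (W) or (M), Theorems 2 and 3(a) give
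$$n^{-1/2}\log(L_n^{\rm B}/L_n^{\rm M})\to\infty$$
almost surely, for every weight sequence satisfying Assumption 1. For power weights, $\log(L_n^{\rm B}/L_n^{\rm M})\sim\lambda B_n$.

We now restore $\theta$ and let $\Theta^\star$ be the set of minimizers of $K^\star(\theta)$.

**Theorem 4.** *Let $\Theta$ be finite and use power weights. Suppose Assumptions 2 and 3 hold on $\Theta$ and Assumption 4 holds on $\Theta^\star$. Then, almost surely, $\hat\theta_n$ minimizes $\lambda(\theta)$ over $\Theta^\star$ for all large $n$.*

*Suppose further that $\theta_0$ and $\theta_1$ both give correct models with estimable polynomials, with (D) at $\theta_0$ and (W) at $\theta_1$. Then, almost surely and for any precision parameters,*
$$\frac1{B_n}\log\frac{L_n^{\rm M}(\theta_0)}{L_n^{\rm M}(\theta_1)}\to\lambda(\theta_1)>0,\qquad \frac1{\log n}\log\frac{L_n^{\rm B}(\theta_0)}{L_n^{\rm B}(\theta_1)}\to-\infty .$$

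*Proof.* Equation (3) does not use Assumption 4. Since $\kappa_i\ge0$ and $B_n=o(n)$, it gives $K_n(\theta)\ge K^\star(\theta)-o(1)$ for every $\theta$. On $\Theta^\star$, (2) gives $K_n(\theta)=\min K^\star+\{\lambda(\theta)+o(1)\}B_n/n$. The first claim follows because $\hat\theta_n$ minimizes $K_n$.

For two correct models, $\ell_n^\star(\theta_0)=\ell_n^\star(\theta_1)$. The two limits then follow from Theorems 2 and 3. ∎

## 4 Examples

Take $f_0$ uniform and $w_i=(i+1)^{-2/3}$, so that $B_n\sim n^{2/3}/2$. Each kernel below is Gaussian or an average of Gaussian kernels over a bounded set of locations. Thus $R(y)\le Ce^{C|y|}$, and Assumptions 2 and 3 hold for the data distributions considered. All limits hold almost surely.

### 4.1 Density estimation

Let $p(y\mid\sigma,u)=N(y\mid u,\sigma^2)$ on $\mathscr U=[0,1]$. One experiment of Martin and Tokdar (2011, Figure 2) uses equal point masses at $1/4$ and $3/4$. At the true $\sigma$, case (W) applies with $\lambda=1/8$, so
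$$\log(L_n^{\rm B}/L_n^{\rm M})\sim n^{2/3}/16 .$$
This leading term is below one at their sample size of 50. With the Dirichlet weights $w_i=(i+1)^{-1}$, it becomes $n/(8\log n)$.

For a mis-specified case, take $N(1/2,\sigma_0^2)$ data and $\sigma>\sigma_0$. The candidate $F^\star=\delta_{1/2}$ gives
$$G(u)=1-\exp\{-(u-1/2)^2(\sigma^2-\sigma_0^2)/(2\sigma^4)\}\ge0,$$
so it is the minimizer by Jensen's inequality, and (M) holds. Hence $a_n\kappa_n\to1/2$ for every $\sigma>\sigma_0$, while the limit at $\sigma_0$ is $1/8$.

### 4.2 A more diffuse prior is rewarded

Take $N(0,1)$ data and the kernel $N(y\mid u,1)$. Compare the support $[0,1]$ with the larger support $[-c,c]$, where $c\ge1$. Both models satisfy (W) with $F^\star=\delta_0$. The atom is on the boundary in the first and interior in the second, so the constants are $1/4$ and $1/8$.

The log ratio of the predictive recursion marginal likelihoods is therefore asymptotic to $n^{2/3}/16$, in favor of the more diffuse prior. This holds for every fixed $c$, however large. By Theorem 3(a), the Dirichlet process log Bayes factor is only $O(\log n)$.

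### 4.3 The razor reversed

Let $Y=V+Z$, with $V$ uniform on $[-1,1]$ and $Z$ an independent standard normal variable. For $\theta\in\{0,1\}$, let $p(\cdot\mid\theta,u)$ be the density of $u+\theta V+Z$. Use the support $[-2,2]$ for $\theta=1$ and $[-3,3]$ for $\theta=0$. Every mixture in model 1 is then also a mixture in model 0.

The smaller model fits exactly with the single component $F^\star=\delta_0$. The larger one needs the uniform mixing density on $[-1,1]$. By Theorem 4, the Dirichlet process Bayes factor favors the smaller model by more than any power of $n$. Predictive recursion favors the larger by a factor
$$\exp[\{1+o(1)\}n^{2/3}/16].$$
It makes the same choice for all power weights, including the Dirichlet weights.

## 5 Discussion

The two marginal likelihoods charge for different things. The Dirichlet process pays to describe the mixing distribution, and a finite one is cheap. Predictive recursion pays for the time needed to concentrate a density, and an atom is expensive. To leading order, a true mixture with one interior atom costs as much as one with a thousand, and both cost more than a mixing density of finite entropy.

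The results have three restrictions. They are pointwise in $\theta$, so they give no limit distribution for $\hat\theta_n$ over a continuum. They exclude degenerate zeros of a nonzero $G$, and Assumption 3 excludes heavy-tailed data under a Gaussian kernel. For weights other than power weights, we have proved (1) and the lower bound in Theorem 2, but not the expansion (2).

## Appendix 1: Proof of Theorem 1

Statements about the recursion hold almost surely. Constants $C,c>0$ may depend on the sample path but not on $n$, $u$ or $y$, except where a subscript indicates otherwise. We write $t=a_n$ and take $n$ large. Let $\mathscr A_n=\sigma(Y_1,\ldots,Y_n)$, and let $F_n$ have density $f_n$.

### Preliminary lemmas

Put $h_n=\log f_n$, $\rho_n=m_n/m^\star$ and $\phi_u=p(\cdot\mid u)/m^\star$. Then $R^{-1}\le\rho_n\le R$, and $\phi_u$ and its $u$-derivatives through order $s$ are bounded by $R$. Define
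$$\Delta_n=1-\mathsf E_m\rho_n=\int Gf_n,\qquad D_n=\mathsf E_m(1/\rho_n)-1,\qquad S_n=\sum_{i=1}^nw_iD_{i-1}.$$
Since $\kappa_n=-\mathsf E_m\log\rho_n$, the inequality $\log x\le x-1$ and a direct calculation give
$$0\le\Delta_n\le\kappa_n\le D_n\le C,\qquad \kappa_n-\Delta_n\ge\mathsf E_m(\rho_n^{1/2}-1)^2,\qquad D_n-\Delta_n=\mathsf E_m\frac{(1-\rho_n)^2}{\rho_n}.\tag{4}$$

**Lemma 1.** *We have*
$$h_n(u)=\sum_{i=1}^nw_i\{\mathsf E_m(\phi_u/\rho_{i-1})-1\}+r_n(u),\qquad \sup_n\|r_n\|_{C^3}<\infty.$$

*Proof.* Let $\xi_i(u)=p(Y_i\mid u)/m_{i-1}(Y_i)-1$, so that $h_i-h_{i-1}=\log(1+w_i\xi_i)$. The function $\xi_i$ and its derivatives are bounded by $R(Y_i)$, and $1+w_i\xi_i\ge1-\max_lw_l>0$. Hence
$$\|\log(1+w_i\xi_i)-w_i\xi_i\|_{C^3}\le Cw_i^2R(Y_i)^3,$$
which is summable. The martingale $\sum w_i\{\xi_i-\mathsf E(\xi_i\mid\mathscr A_{i-1})\}$ is bounded in mean square in the Sobolev space $H^s$. It converges almost surely there, and hence in $C^3$ by Sobolev embedding. Finally, $\mathsf E\{\xi_i(u)\mid\mathscr A_{i-1}\}=\mathsf E_m(\phi_u/\rho_{i-1})-1$. ∎

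Because $\int\phi_u\,dF^\star(u)=1$, Lemma 1 gives
$$\int h_n\,dF^\star=S_n+O(1).\tag{5}$$
This is the Lyapunov identity of Ghosh and Tokdar (2006) and Tokdar et al. (2009), written so that it remains meaningful when $F^\star$ has atoms. Under (D), its left side is at most $\int f^\star\log f^\star$. Thus $\sum w_{n+1}\kappa_n<\infty$, as in those papers.

For the other two cases we use local coordinates $(x,v)$ centered at a point of $\mathscr U$. The vector $x\ge0$ holds the boundary coordinates, measured inward, and $v$ holds the rest. Either vector may be empty. Write $\nu_j=\nu(u_j)$.

**Lemma 2.** *If $e^h$ is a density on $\mathscr U$ and $\|h\|_{C^2}\le M$, with $M\ge1$, then*
$$\sup h\le d\log M+C,\qquad h(u)\le\nu(u)\log M+C_u.$$

*Proof.* Every $u$ lies in a cube in $\mathscr U$ of side $c/M$, on which $h\ge h(u)-C$. This gives the first bound.

For the second, use coordinates centered at $u$ and the box $0\le x_l\le c_u/M$, $|v_l|\le c_u/M^{1/2}$. Its volume is a constant times $M^{-\nu(u)}$. On it, $h\ge h(u)+\nabla_vh(u)\cdot v-C_u$, and the linear term is nonnegative on at least half of the box. Now use $\int e^h=1$. ∎

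Lemma 1 gives $\|h_n\|_{C^3}\le Ct$. When $F^\star$ is finite, (5) and Lemma 2 therefore yield
$$S_n\le\Lambda\log t+O(1),\qquad \sup h_n\le C\log t,\qquad |h_n(u_j)|\le C\log t.\tag{6}$$
The last bound uses $\sum_j\pi_jh_n(u_j)\ge-C$.

**Lemma 3.** *Suppose $x_n\ge A/a_n-O(a_n^{-1-c})$ and $\sum_{i\le n}w_{i+1}x_i\le A\log a_n+O(1)$. Then $\sum w_{n+1}|x_n-A/a_n|<\infty$.*

*Proof.* Assumption 1 gives $\sum_{i\le n}w_{i+1}/a_i=\log a_n+O(1)$ and $\sum w_{n+1}a_n^{-1-c}<\infty$. For large $C$, the terms $w_{n+1}(x_n-A/a_n+Ca_n^{-1-c})$ are nonnegative and have bounded partial sums. ∎

### The mis-specified case

Assume (M). We have
$$\mathsf E_m(\phi_u/\rho_i)-1=-G(u)+\mathsf E_m\{\phi_u(1-\rho_i)/\rho_i\}.$$
By (4) and Cauchy–Schwarz, the last term has $C^3$ norm at most $CD_i^{1/2}$. Lemma 1 and (6) give
$$h_n=-tG+\psi_n,\qquad \|\psi_n\|_{C^3}\le C+C(tS_n)^{1/2}\le C(t\log t)^{1/2}.\tag{7}$$

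In coordinates at $u_j$, Taylor's formula gives $G=G_j+O(G_j^{3/2})$, where
$$G_j(x,v)=c_j\cdot x+\tfrac12v'H_jv.$$
The entries of $c_j$ are positive and $H_j$ is positive definite. Let $N_j=\{tG_j\le(\log t)^2\}$. For large $t$ these are disjoint subsets of $\mathscr U$.

Outside their union, $tG\ge(\log t)^2/2$. Also $G(u)\ge c|u-u_j|^2$, where $u_j$ is the atom nearest to $u$. Hence (7) gives
$$|\psi_n(u)-\psi_n(u_j)|\le C(tG\log t)^{1/2}\le tG/2.$$
By (6), $h_n\le C\log t-(\log t)^2/4$ there, so this region has $F_n$-mass $O(t^{-1})$.

On $N_j$, (7) gives
$$h_n=h_n(u_j)-tG_j+\beta_j\cdot v+O(t^{-1/3}),\qquad \beta_j=\nabla_v\psi_n(u_j).$$
Consider the law on $\{x\ge0\}$ with density proportional to $\exp(-tG_j+\beta_j\cdot v)$. Under it, $tG_j$ is the sum of $b(u_j)$ standard exponential variables and $|Z+\zeta|^2/2$. Here $Z$ is standard normal of dimension $d-b(u_j)$, and $\zeta=(tH_j)^{-1/2}\beta_j$ satisfies $|\zeta|^2=O(\log t)$. The mean of $tG_j$ is thus at least $\nu_j$, and the complement of $N_j$ contributes $O(t^{-1})$ to it. Consequently,
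$$t\Delta_n\ge\sum_j\nu_jF_n(N_j)-Ct^{-1/3}.$$

To control the masses, note that
$$\rho_n-1=\sum_j\{F_n(N_j)-\pi_j\}\phi_{u_j}+O(Rt^{-1/3}).$$
Put $\omega_n=\mathsf E_m|\rho_n-1|$. Linear independence gives $|F_n(N_j)-\pi_j|\le C(\omega_n+t^{-1/3})$. Since $\mathsf E_m\rho_n\le1$, Cauchy–Schwarz and (4) give $\kappa_n-\Delta_n\ge\omega_n^2/4$. Therefore
$$\kappa_n\ge\frac\Lambda t-\frac{C\omega_n}t+\frac{\omega_n^2}4-Ct^{-4/3}\ge\frac\Lambda t-C't^{-4/3}.\tag{8}$$
Since $\kappa_n\le D_n$, (6) and Lemma 3 show that $\sum w_{n+1}|\kappa_n-\Lambda/a_n|<\infty$.

### The well-specified case

Assume (W), so that $\Delta_n=0$ and $\mathsf E_m\phi_u=1$. Let $\|\cdot\|$ be the norm of $L^2(m)$, put $\epsilon_n=\|\rho_n-1\|$, and let $\operatorname{dist}(u)=\min_j|u-u_j|$. The next lemma is a moment comparison of a kind familiar for finite mixtures (Chen 1995; Wu and Yang 2020).

**Lemma 4.** *For every $\varphi\in C^2(\mathscr U)$,*
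$$\int\operatorname{dist}^2\,dF_n\le C\epsilon_n,\qquad\Bigl|\int\varphi\,d(F_n-F^\star)\Bigr|\le C\|\varphi\|_{C^2}\,\epsilon_n .$$

*Proof.* For a polynomial $q$,
$$\Bigl|\int q\,d(F_n-F^\star)\Bigr|=|\mathsf E_m\{\eta_q(\rho_n-1)\}|\le\|\eta_q\|\epsilon_n.$$
Taking $q=\prod_j|u-u_j|^2\ge c\operatorname{dist}^2$ proves the first bound.

For the second, match the values and gradients of $\varphi$ at the atoms by a linear combination of finitely many fixed polynomials. Its coefficients are $O(\|\varphi\|_{C^2})$, and it differs from $\varphi$ by at most $C\|\varphi\|_{C^2}\operatorname{dist}^2$. ∎

Taking $\varphi(u)=\phi_u(y)$ gives $|\rho_n(y)-1|\le CR(y)\epsilon_n$. It follows that
$$D_n=\epsilon_n^2+O(\epsilon_n^3),\qquad 2\kappa_n=\epsilon_n^2+O(\epsilon_n^3),\qquad \epsilon_n^2\le C\kappa_n\le CD_n.\tag{9}$$
The first two are Taylor expansions. For the third, write $(\rho_n-1)^2=(\rho_n^{1/2}-1)(\rho_n^{1/2}+1)(\rho_n-1)$ and use (4) to get $\epsilon_n^2\le C\kappa_n^{1/2}\epsilon_n$.

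Define the accumulated error
$$z_n=\sum_{i=1}^nw_i(1-\rho_{i-1})\in L^2(m).$$
Insert $1/\rho-1=(1-\rho)+(1-\rho)^2/\rho$ in Lemma 1. The second summand contributes at most $C\sum w_i\epsilon_{i-1}^2\le CS_n$ in $C^3$. Thus
$$h_n(u)=\mathsf E_m(z_n\phi_u)+\tilde r_n(u),\qquad\|\tilde r_n\|_{C^3}\le C\log t.\tag{10}$$
Moreover, $\|z_n\|\le C(tS_n)^{1/2}\le C(t\log t)^{1/2}$.

Fix $\tau=1/100$. Then $\|h_n\|_{C^3}\le t^{1/2+\tau}$ for large $n$. Call $n$ *regular* if $\epsilon_n\le t^{-1/2+\tau}$.

**Lemma 5.** *Along the regular indices, $\int h_n\,d(F^\star-F_n)=\Lambda+O(t^{-\tau})$.*

*Proof.* Drop the index $n$, and set $M=t^{1/2+\tau}$ and $r=t^{-1/5}$. Let $\chi_j(u)=\chi(|u-u_j|/r)$, where $\chi$ is smooth and decreases from one on $[0,1]$ to zero on $[2,\infty)$. In coordinates at $u_j$, Lemma 4 gives
$$F\{\operatorname{dist}\ge r\}+\Bigl|\int\chi_jf-\pi_j\Bigr|\le\frac{C\epsilon}{r^2},\qquad\Bigl|\int\chi_jvf\Bigr|\le\frac{C\epsilon}r,\qquad\int\chi_j|x|f\le C\epsilon .\tag{11}$$
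For the last bound, apply the lemma to each nonnegative coordinate $x_l$ times a fixed cutoff around $u_j$. Note that $\epsilon/r^2\le t^{-1/10+\tau}$.

The vector field $W=(x,v/2)$ has divergence $\nu_j$ and is tangent to the faces containing $u_j$. Integration by parts therefore has no boundary terms, and gives
$$\int\chi_j(W\cdot\nabla h)f=-\nu_j\int\chi_jf-\int(W\cdot\nabla\chi_j)f=-\nu_j\pi_j+O(\epsilon/r^2).\tag{12}$$

Likewise, $\int\chi_j(\nabla_vh)f=-\int(\nabla_v\chi_j)f=O(\epsilon/r^3)$. Put $\beta=\nabla_vh(u_j)$. Since $|\nabla_vh-\beta|\le CM|u-u_j|$ and $\int\chi_j|u-u_j|f\le C\epsilon^{1/2}$, we get
$$|\beta|\le C(\epsilon/r^3+M\epsilon^{1/2})\le Ct^{1/4+3\tau/2}.$$
By (11),
$$\beta\cdot\int\chi_jvf=O(t^{-1/20+5\tau/2})=O(t^{-\tau}).\tag{13}$$

On the support of $\chi_j$, the trapezoid rule gives
$$\begin{aligned}h(u)-h(u_j)&=\tfrac12(u-u_j)\cdot\{\nabla h(u)+\nabla h(u_j)\}+O(Mr^3)\\&=W\cdot\nabla h(u)+\tfrac12\beta\cdot v+O(Mr^3+Mr|x|).\end{aligned}$$
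Here $Mr^3=t^{-1/10+\tau}$ and $Mr\epsilon\le t^{-1/5+2\tau}$. Integrating against $\chi_jf$ and using (6) and (11)–(13), we find
$$\int\chi_jhf=\pi_jh(u_j)-\pi_j\nu_j+O(t^{-\tau}).$$

It remains to bound $\int(1-\sum_j\chi_j)|h|f$. Where $h\ge-\log t$ we have $|h|\le C\log t$, and elsewhere $|h|f\le t^{-1}\log t$. By (11) the integral is $O(t^{-\tau})$. Summing over $j$ proves the lemma. ∎

Now let $J_n=\mathsf E_m\{z_n(1-\rho_n)\}$. By (10) and Lemma 4,
$$J_n=\int h_n\,d(F^\star-F_n)+O(\epsilon_n\log t).$$
So $J_n=\Lambda+O(t^{-\tau})$ at regular indices. At the other indices $t^{1/2-\tau}\epsilon_n>1$, whence
$$|J_n-\Lambda|\le\|z_n\|\epsilon_n+\Lambda\le Ct^{1-\tau}(\log t)^{1/2}D_n.$$
Sum the identity
$$\|z_{n+1}\|^2=\|z_n\|^2+2w_{n+1}J_n+w_{n+1}^2\epsilon_n^2,$$
using these two estimates and $S_n=O(\log t)$. The result is
$$\|z_n\|^2=2\Lambda t+O\{t^{1-\tau}(\log t)^{3/2}\}.\tag{14}$$

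This yields both a lower and an upper bound. At regular indices, Cauchy–Schwarz gives
$$\epsilon_n^2\ge\frac{J_n^2}{\|z_n\|^2}\ge\frac{\Lambda}{2t}-Ct^{-1-\tau/2},$$
and $\epsilon_n^3\le t^{-3/2+3\tau}$. At the other indices, $D_n\ge\kappa_n\ge ct^{-1+2\tau}$. By (9), for all large $n$,
$$\min(D_n,2\kappa_n)\ge\frac\Lambda{2t}-Ct^{-1-\tau/2}.\tag{15}$$

On the other hand, (10) and (14) give $\|h_n\|_{C^2}\le Ct^{1/2}$. Lemma 2 and (5) then improve (6) to
$$S_n\le(\Lambda/2)\log t+O(1).$$
Lemma 3 shows that $\sum w_{n+1}|D_n-\Lambda/(2a_n)|<\infty$. Since $D_n$ is bounded, (9) gives
$$|2\kappa_n-D_n|\le CD_n^{3/2}\le C\{|D_n-\Lambda/(2t)|+t^{-3/2}\}.$$
Hence $\sum w_{n+1}|\kappa_n-\Lambda/(4a_n)|<\infty$.

The series in (1) now converges in all three cases. The bound $\liminf a_n\kappa_n\ge\lambda$ follows from (8), (15), or $\kappa_n\ge0$. Equality holds because $\sum w_{n+1}/a_n=\infty$.

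### Convergence along the whole sequence

Take power weights with $\gamma\ge2/3$. We refine the almost-supermartingale inequality of Tokdar et al. (2009). Let
$$g_n(u)=\mathsf E_m\{p(\cdot\mid u)/m_n\},\qquad T_{n+1}=\int g_n\xi_{n+1}f_n=\int(g_n-1)\xi_{n+1}f_n.$$
The ratio $m_{n+1}(y)/m_n(y)$ is one plus $w_{n+1}$ times an average of $\xi_{n+1}$. That average lies in $[-1,R(Y_{n+1})]$, and its $m$-integral in $y$ is $T_{n+1}$. Therefore $T_{n+1}\ge-1$ and
$$\kappa_{n+1}-\kappa_n\le-w_{n+1}T_{n+1}+Cw_{n+1}^2R(Y_{n+1})^2.\tag{16}$$

With $A_n=\int(g_n-1)^2f_n$, we have
$$\mathsf E(T_{n+1}\mid\mathscr A_n)=A_n,\qquad \mathsf E(T_{n+1}^2\mid\mathscr A_n)\le A_n\mathsf E_mR^2.$$
Put $c_0=1/\mathsf E_mR^2\le1$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the process
$$\exp\Bigl\{-\frac{c_0}{w_l}\sum_{i=l+1}^nw_iT_i\Bigr\},\qquad n\ge l,$$
is a supermartingale. Its supremum exceeds $l^2$ with probability at most $l^{-2}$. By Borel–Cantelli,
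$$\inf_{n\ge l}\sum_{i=l+1}^nw_iT_i\ge-Cw_l\log l=-o(1/a_l).$$

Also, $\sum a_iw_i^2\{R(Y_i)^2-\mathsf E_mR^2\}$ converges, because $\sum a_i^2w_i^4<\infty$. Summation by parts and (16) now give, uniformly in $n\ge l$,
$$\kappa_n\le\kappa_l+Cw_l(a_n-a_l)+o(1/a_l).$$

Fix $\varepsilon\in(0,1/2)$. For all large $n$ there is $l\le n$ with $a_l\ge(1-\varepsilon)a_n$ and $a_l\kappa_l\le\lambda+\varepsilon$. Otherwise, that range of indices would contribute at least $\varepsilon^2/2$ to the series in (1), infinitely often. Since $\gamma\ge2/3$, we have $w_l\le Ca_l^{-2}$. Thus
$$\limsup_n a_n\kappa_n\le(\lambda+\varepsilon)/(1-\varepsilon)+C\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix 2: Proof of Theorem 3

We use two standard facts about a Dirichlet process with precision $\alpha$ and base distribution $F_0$.

- It has the representation $\sum_jV_j\prod_{i<j}(1-V_i)\delta_{x_j}$, with independent $V_j\sim\mathrm{Beta}(1,\alpha)$ and $x_j\sim F_0$ (Sethuraman 1994).
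- For a finite partition, its normalized restrictions to the cells are independent of one another and of the vector of cell masses. The restriction to $I$ is a Dirichlet process with precision $\alpha F_0(I)$ and base $F_0(\cdot\mid I)$ (Ghosal and van der Vaart 2017, Chapter 4).

Write $Q_n=L_n^{\rm B}\exp(-\ell_n^\star)$.

**Part (a).** Since $\mathsf E_m(m_F/m^\star)=1-\int G\,dF\le1$, we have $\mathsf EQ_n\le1$. Markov's inequality and Borel–Cantelli give $Q_n\le n^2$ eventually.

For the lower bound, require $x_j$ to be within $\varepsilon$ of $u_j$, and $V_j$ within $\varepsilon$ of $\pi_j/(\pi_j+\cdots+\pi_k)$, for each $j\le k$. This event has prior probability at least $c\varepsilon^{kd+k-1+\alpha}$. On it, $|m_F/m^\star-1|\le CR\varepsilon$. Take $\varepsilon=n^{-2}$. Since $\sum_{i\le n}R(Y_i)=O(n)$, the product $\prod_i(m_F/m^\star)(Y_i)$ is eventually at least $1/2$ throughout the event. Hence $Q_n\ge cn^{-C}$.

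**Part (b).** Let $\mu_l(F)$ be the $l$th moment of the first coordinate under $F$. Fix an arbitrary integer $k$. Choose disjoint compact intervals $I_1,\ldots,I_k$ for that coordinate, each with positive $F^\star$-mass. By the Weierstrass theorem, there are $L\ge k$ and $c>0$ such that, for $\varepsilon\le c$, every distribution in
$$\mathscr N_\varepsilon=\Bigl\{F:\max_{l\le L}|\mu_l(F)-\mu_l(F^\star)|\le\varepsilon\Bigr\}$$
gives mass at least $c$ to each $I_j$. We claim that
$$\Pi(\mathscr N_\varepsilon)\le C\varepsilon^{k/2}.\tag{17}$$

The first marginal of $F$ is a Dirichlet process with a bounded base density. Let $P_j$ be its mass on $I_j$. Write its normalized restriction there as $V_j\delta_{x_j}+(1-V_j)F_j'$, by splitting off the first stick. Condition on everything except $x_1,\ldots,x_k$, which remain independent with bounded densities.

If two location vectors $x,x'$ both put $F$ in $\mathscr N_\varepsilon$, then $P_j\ge c$ and
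$$\Bigl|\sum_{j=1}^kA_{lj}P_jV_j(x_j-x_j')\Bigr|\le2\varepsilon\quad(l\le k),\qquad A_{lj}=\int_0^1l\{x_j'+y(x_j-x_j')\}^{l-1}\,dy.$$
The determinant of $A$ is $k!$ times an average of Vandermonde determinants with one node in each $I_j$. These have a common sign and are bounded away from zero. So $A^{-1}$ is bounded, and $|x_j-x_j'|\le C\varepsilon/V_j$.

The conditional probability of $\mathscr N_\varepsilon$ is therefore at most
$$\prod_j\min(1,C\varepsilon/V_j)\le C\varepsilon^{k/2}\prod_jV_j^{-1/2}.$$
The $V_j$ are independent beta variables with first parameter one, so the last product has finite mean. This proves (17).

Let $\eta_l$ be the unbiased estimator of the $l$th power of the first coordinate. Let $E_n$ be the event that
$$\Bigl|n^{-1}\sum_{i\le n}\eta_l(Y_i)-\mu_l(F^\star)\Bigr|\le n^{-1/4}\quad\text{for all }l\le L.$$
By the law of the iterated logarithm, $E_n$ holds eventually.

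Under sampling from $m_F$, the variable $\eta_l$ has mean $\mu_l(F)$. Each of its moments is bounded uniformly in $F$, because $m_F\le Rm$. Markov's inequality with moments of order $4k$ gives $\mathsf P_F(E_n)\le Cn^{-k}$ whenever $F\notin\mathscr N_{2n^{-1/4}}$. By (17),
$$\mathsf E(Q_n1_{E_n})=\int\mathsf P_F(E_n)\,d\Pi(F)\le Cn^{-k/8}.$$
Borel–Cantelli now gives $Q_n\le n^{2-k/8}$ eventually. Since $k$ was arbitrary, the result follows. ∎
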